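\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\myparagraph}[1]{\vspace*{0.15cm}\noindent{\bf #1.}}
\newcommand{\hcmtl}{\textsf{HCMTL*}}
\newcommand{\mso}{\mathrm{MSO}(<,+1)}
\newcommand{\ta}{\mathcal{A}}
\newcommand{\execs}{\mathsf{exec}_N(\ta)}
\newcommand{\word}{\mathsf{word}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Exec}{\mathsf{Exec}}
\newcommand{\Br}{\mathsf{Branch}}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vout}{\mathsf{out}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Deciding bounded-time branching hyperproperties with finite automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

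\begin{document}
\maketitle

\begin{abstract}
Timing requirements on secure systems often compare several executions, some of which branch off from others. The logic {\hcmtl} of Deka, Zhang, Chadha and Viswanathan expresses such requirements. Their main theorem says that one can decide whether a timed automaton satisfies an {\hcmtl} sentence up to a given time bound. Its proof rests on the decidability of monadic second order logic with order and $+1$ over bounded real intervals. We give a short, self-contained proof of this theorem in its original setting (finite executions, real time, rational constants), for both the interval-based and the point-based semantics. We regard an execution as a finite set of events, and we write a tuple of such sets as one finite word, sorted by the fractional parts of the times. Existential quantification over times and over executions then becomes the image under a homomorphism. The only outside fact we use is that regular languages are effectively closed under Boolean operations and homomorphisms.
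\end{abstract}

\section{Introduction}

Whether a system leaks a secret through its timing cannot be read off from any one of its executions. Requirements of this kind are \emph{hyperproperties}~\cite{CS08}, and for untimed systems they can be specified in {\sf HyperLTL} and {\sf HyperCTL*}~\cite{CFK14}. Deka, Zhang, Chadha and Viswanathan~\cite{DZCV24} introduced a real time counterpart, {\hcmtl}, which combines the path quantifiers of {\sf HyperCTL*} with the modalities of metric temporal logic~\cite{Koy90}. Verifying timed automata~\cite{AD94} against this logic is undecidable in general. The main theorem of~\cite{DZCV24} is that the problem becomes decidable when time is cut off at a given bound $N$. This is not a finite search: time is dense, and an execution can take arbitrarily many transitions before $N$.

The proof in~\cite{DZCV24} has several layers. Executions are represented by piecewise constant predicates for states, transitions and clock resets, which are tied together by a list of consistency formulas. The verification problem is then translated into $\mso$, monadic second order logic with order and $+1$, over $[0,N)$. Decidability of that logic is a theorem of Ouaknine, Rabinovich and Worrell~\cite{ORW09}. It is proved by a further reduction, to the monadic logic of order over finitely variable predicates, which needs a decision procedure of its own~\cite{Rab02}.

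\myparagraph{Our contributions}
We prove the same theorem directly from the closure properties of regular languages. Two choices make the proof short.

First, we record only the \emph{events} of an execution: its start, its transitions and its end. Each event is placed just before or just after a real time, so that open, closed and singular intervals are all treated alike. The current state is the target of the last event, and the value of a clock is the time since the last event that reset it. Neither is stored, so neither has to be kept consistent with the transitions.

Second, since we now quantify only over \emph{finite} sets, the stretches of time between events need no encoding. We sort the events of all the executions under consideration by the fractional parts of their times, and obtain one finite word. Forgetting an execution deletes its entries and erases the letters that become empty, which is a homomorphism. Conversely, because time is dense, every way of inserting new entries is realized by actual times. This observation (Lemma~\ref{lem:insert}) takes the place of the decidability theorem for $\mso$.

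The argument also covers the point-based semantics directly, without a reduction between the two semantics. The theorems are those of~\cite{DZCV24}, and only the proof is our contribution. It borrows the stacking of unit intervals from~\cite{ORW09}, words ordered by fractional parts from~\cite{OW04}, and several modeling ideas from~\cite{DZCV24}; Section~\ref{sec:related} gives the details. It uses no result from these papers.

\myparagraph{Organization}
Section~\ref{sec:logic} recalls the definitions. The proof for the interval-based semantics is in Section~\ref{sec:verify}, and Section~\ref{sec:point} adapts it to the point-based semantics. Section~\ref{sec:related} compares it with earlier work, and Section~\ref{sec:concl} concludes.

\section{The logic \hcmtl}
\label{sec:logic}

The definitions in this section are those of~\cite{DZCV24}, specialized to bounded time. As in that paper, we work with integer constants and obtain rational ones by scaling (Remark~\ref{rem:rational}). An \emph{integer interval} is an interval of reals with endpoints in $\mathbb{Z}\cup\{\pm\infty\}$. It may be singular.

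\subsection{Syntax}

Formulas are generated by
\begin{align*}
\varphi ::={}& p_\pi \mid \neg p_\pi \mid \varphi\vee\varphi \mid \varphi\wedge\varphi \mid F_I\varphi \mid G_I\varphi\\
&\mid \varphi\, U_I\, \varphi \mid \exists\pi\,\varphi \mid \forall\pi\,\varphi,
\end{align*}
where $p$ belongs to a finite set $P$ of propositions, $\pi$ is a path variable and $I$ is an integer interval. A \emph{sentence} has no free path variables. We may assume that no variable is bound twice.

\subsection{Timed Automata}

A \emph{constraint} on a clock $x$ is built with $\wedge$ and $\vee$ from comparisons $x\sim c$, where $c\in\mathbb{N}$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. A \emph{timed automaton} $\ta=(V,V_0,\alpha,X,\beta,E,V_F)$ has finite sets $V$ of states, $X$ of clocks and $E$ of edges. The sets $V_0,V_F\subseteq V$ contain the initial and the final states. A state $v$ carries a set $\alpha(v)\subseteq P$ and, for each clock $x$, a constraint $\beta(v,x)$ on $x$. An edge $(v,v',\Psi,\gamma)$ has a \emph{source} $v$, a \emph{target} $v'$, a finite set $\Psi$ of constraints called its \emph{guard}, and a set $\gamma\subseteq X$ of clocks that it \emph{resets}.

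\myparagraph{Executions}
Fix a real $N>0$. The set $\execs$ of accepting executions bounded by $N$ consists of the sequences
\[
\rho=(v_1,I_1)\xrightarrow{e_1}(v_2,I_2)\xrightarrow{e_2}\cdots\xrightarrow{e_{m-1}}(v_m,I_m)
\]
with $m\geq1$ that meet the four requirements below. We write $s_0=0$ and $s_i=\sup I_i$. The value of clock $x$ on entry to the $i$th state is $\mu_i(x)$. Here $\mu_1(x)=0$, and $\mu_{i+1}(x)$ is $0$ if $e_i$ resets $x$ and $\mu_i(x)+s_i-s_{i-1}$ otherwise.
\begin{itemize}
\item \emph{Path.} $v_1\in V_0$, $v_m\in V_F$, and $e_i\in E$ leads from $v_i$ to $v_{i+1}$.
\item \emph{Intervals.} The $I_i$ are nonempty subintervals of $[0,N)$, and $0\in I_1$. For $i<m$ we have $s_i=\inf I_{i+1}$, and $s_i$ lies in exactly one of $I_i$ and $I_{i+1}$.
\item \emph{States.} For all $i$, $x\in X$ and $t\in I_i$, the value $\mu_i(x)+t-s_{i-1}$ satisfies $\beta(v_i,x)$.
\item \emph{Guards.} For all $i<m$ and $x\in X$, the value $\mu_i(x)+s_i-s_{i-1}$ satisfies each constraint on $x$ in the guard of $e_i$.
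\end{itemize}
Let $|\rho|=I_1\cup\dots\cup I_m$. For $t\in I_i$ we put $\rho(t)=v_i$, and the \emph{prefix} $\rho|_t$ is obtained by ending $\rho$ with the pair $(v_i,I_i\cap[0,t])$. We say that $\rho'$ \emph{branches from $\rho$ at $t$} if $t\in|\rho|\cap|\rho'|$ and $\rho'|_t=\rho|_t$.

\subsection{Semantics}
\label{sec:semantics}

A formula is evaluated at a triple $\Pi,t,\dagger$. The environment $\Pi$ maps the path variables in scope to $\execs$. The symbol $\dagger$ is the most recently quantified variable, or $\epsilon$ if there is none. The time $t$, like all times in this subsection, lies in $[0,N)$. Call $\rho\in\execs$ \emph{available} if $\dagger=\epsilon$ and $t=0$, or if $\dagger\neq\epsilon$ and $\rho$ branches from $\Pi(\dagger)$ at $t$. In the \emph{interval-based} semantics, $\vee$ and $\wedge$ have their usual meaning, and $\Pi,t,\dagger$ satisfies
\begin{itemize}
\item $p_\pi$ iff $t\in|\Pi(\pi)|$ and $p\in\alpha(\Pi(\pi)(t))$;
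\item $\neg p_\pi$ iff $t\in|\Pi(\pi)|$ and $p\notin\alpha(\Pi(\pi)(t))$;
\item $F_I\varphi$ (resp.\ $G_I\varphi$) iff $\Pi,t',\dagger$ satisfies $\varphi$ for some (resp.\ every) $t'>t$ with $t'-t\in I$;
\item $\varphi_1U_I\varphi_2$ iff for some $t'>t$ with $t'-t\in I$, the triple $\Pi,t',\dagger$ satisfies $\varphi_2$, and $\Pi,t'',\dagger$ satisfies $\varphi_1$ whenever $t<t''<t'$;
\item $\exists\pi\,\varphi$ (resp.\ $\forall\pi\,\varphi$) iff $\Pi[\pi\mapsto\rho],t,\pi$ satisfies $\varphi$ for some (resp.\ every) available $\rho$.
\end{itemize}

\myparagraph{Verification Problem}
The \emph{bounded time verification problem} takes $\ta$, a sentence $\varphi$ and a bound $N>0$, and asks whether $\{\},0,\epsilon$ satisfies $\varphi$. Our algorithm needs to know only $\lfloor N\rfloor$ and whether $N$ is an integer. Thus $N$ may be rational, or any real for which these two data are supplied.

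\section{Verifying \hcmtl}
\label{sec:verify}

\begin{theorem}[Deka et al.~\cite{DZCV24}]
\label{thm:main}
In the interval-based semantics, bounded time verification of timed automata against {\hcmtl} sentences is decidable.
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item Conditions on finite sets of labeled time points can be checked by finite automata.
\item Executions are finite sets of this kind, and being an execution is such a condition.
\item The clauses of the semantics are then such conditions as well.
\end{enumerate}
We use one textbook fact~\cite{HU79}. From finite automata for languages $L,L'\subseteq\Sigma^*$ and a homomorphism $h\colon\Sigma^*\to\Gamma^*$, which may erase letters, one can construct finite automata for $\Sigma^*\setminus L$, $L\cap L'$ and $h(L)$.

\subsection{Finite Sets as Words}
\label{sec:words}

Fix an integer $n\geq1$ and a finite nonempty set $\Lambda$ of labels. A \emph{mark} is a pair $a=(\tau(a),\lambda(a))\in[0,n)\times\Lambda$ of a time and a label. \emph{Conditions} are generated by
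\begin{align*}
\theta ::={}& a\in R \mid \lambda(a)=\ell \mid \tau(b)-\tau(a)\in I\\
&\mid \neg\theta \mid \theta\wedge\theta \mid \exists a\,\theta \mid \exists R\,\theta,
\end{align*}
where $\ell\in\Lambda$ and $I$ is an integer interval. The \emph{mark variables} $a,b$ range over marks, and the \emph{set variables} $R$ range over finite sets of marks. The other connectives and $\forall$ are abbreviations. A \emph{valuation} $\nu$ of a finite set $W$ of variables assigns a finite set of marks to each variable, and this set is a singleton for each mark variable.

Picture $[0,n)$ as $n$ rows of length one, placed on top of each other. The \emph{column} of $\nu$ at $u\in[0,1)$ is the set
\[
\{(Y,i,\ell)\in W\times\{0,\dots,n-1\}\times\Lambda \mid (i+u,\ell)\in\nu(Y)\},
\]
to which we add a special symbol $\triangleright$ when $u=0$. Let $0=u_0<u_1<\dots<u_k$ be the points whose columns are nonempty. We define $\word(\nu)$ to be the sequence of these $k+1$ columns. It is a word over the finite alphabet $\Sigma_W$ of all nonempty sets made of triples $(Y,i,\ell)$ and the symbol $\triangleright$.

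\begin{example}
Let $n=3$, and suppose that there is a single label, which we omit. If $\nu(R)=\{0.7,\,1.2,\,2.7\}$ and $\nu(a)=\{1.4\}$, then the nonempty columns are at $0$, $0.2$, $0.4$ and $0.7$, and
\[
\word(\nu)=\{\triangleright\}\ \{(R,1)\}\ \{(a,1)\}\ \{(R,0),(R,2)\}.
\]
Forgetting $a$ erases the third letter.
\end{example}

Let $K_W$ be the set of words over $\Sigma_W$ in which $\triangleright$ occurs in the first letter and nowhere else, and each mark variable of $W$ occurs exactly once. This language is regular, and it contains $\word(\nu)$ for every valuation $\nu$ of $W$.

For a variable $Y\notin W$ of either kind, let $W'=W\cup\{Y\}$. Let $h_Y\colon\Sigma_{W'}^*\to\Sigma_W^*$ be the homomorphism that removes all triples $(Y,i,\ell)$ from a letter, and erases the letter if nothing is left.

\begin{lemma}
\label{lem:insert}
Let $\nu$ be a valuation of $W$. A word $w$ equals $\word(\nu')$ for some extension $\nu'$ of $\nu$ to $W'$ if and only if $w\in K_{W'}$ and $h_Y(w)=\word(\nu)$.
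\end{lemma}

\begin{proof}
Removing the triples of $Y$ from the columns of an extension $\nu'$ leaves the columns of $\nu$. This gives ``only if''.

Conversely, let $w\in K_{W'}$ and $h_Y(w)=\word(\nu)$. Let $u_0<\dots<u_k$ be the points of the nonempty columns of $\nu$, and put $u_{k+1}=1$. Place the $k+1$ letters of $w$ that $h_Y$ does not erase at $u_0,\dots,u_k$, in order. The first letter of $w$ contains $\triangleright$ and is not erased. Hence each maximal block of erased letters directly follows a letter placed at some $u_j$. Place the letters of that block at increasing points of the open interval $(u_j,u_{j+1})$. Let $\nu'(Y)$ consist of the marks $(i+u,\ell)$ such that $(Y,i,\ell)$ belongs to the letter placed at $u$. This set is finite, and it is a singleton if $Y$ is a mark variable. The nonempty columns of the resulting extension $\nu'$ are the letters of $w$, in order.
\end{proof}

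\begin{lemma}
\label{lem:regular}
Given a condition $\theta$ and a finite set $W$ that contains its free variables, one can construct a finite automaton whose language $L\subseteq\Sigma_W^*$ has the following property: a valuation $\nu$ of $W$ satisfies $\theta$ iff $\word(\nu)\in L$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. For $a\in R$, the automaton looks for a letter that contains both $(a,i,\ell)$ and $(R,i,\ell)$, for some $i$ and $\ell$. For $\lambda(a)=\ell$, it looks for a triple $(a,i,\ell)$.

Consider $\tau(b)-\tau(a)\in I$. Suppose that $a$ occurs with row $i$ in the column at $u_p$, and $b$ with row $j$ in the column at $u_q$. Then $\tau(b)-\tau(a)=j-i+(u_q-u_p)$, where $u_q-u_p$ lies in $(-1,1)$ and has the sign of $q-p$. So the two numbers
\[
\tau(b)-\tau(a)\qquad\text{and}\qquad j-i+\tfrac12\operatorname{sgn}(q-p)
\]
are equal or lie strictly between the same two consecutive integers. The integer interval $I$ therefore contains both or neither. The automaton tests the second number. To do so it remembers $i$, $j$, and whether $a$ was read before, with or after $b$.

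Negation and conjunction are handled by complement and intersection. For $\exists Y\,\theta'$, with $Y$ of either kind, rename $Y$ so that $Y\notin W$, and let $L'$ be the language for $\theta'$ and $W'$. By Lemma~\ref{lem:insert}, some extension of $\nu$ satisfies $\theta'$ iff $\word(\nu)\in h_Y(L'\cap K_{W'})$. We take this language as $L$.
\end{proof}

\subsection{Executions as Finite Sets}
\label{sec:codes}

Fix $\ta$ and $N$, and let $n=\lfloor N\rfloor+1$, so that $N<n$. Add two fresh states $\vin,\vout\notin V$. Let $\bar E$ consist of $E$, a \emph{start edge} $(\vin,v,\emptyset,X)$ for each $v\in V_0$, and a \emph{stop edge} $(v,\vout,\emptyset,\emptyset)$ for each $v\in V_F$. Note that start edges reset every clock. We use the labels
\[
\Lambda=\{\circ\}\cup(\{-,+\}\times\bar E).
\]
A mark $(s,\circ)$ is an \emph{instant}, and we identify it with the time $s$. The variables $t,t',t'',z$ will be restricted to instants. A mark $(s,(-,e))$ or $(s,(+,e))$ is an \emph{event}, at \emph{position} $s^-$ or $s^+$ respectively. It inherits the source, target, guard and resets of $e$. We write $a\prec b$ if $\tau(a)<\tau(b)$, or if the two times have a common value $s$ and $a$ comes strictly before $b$ in the order
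\[
s^-\prec s\prec s^+ .
\]

The \emph{code} of $\rho\in\execs$ is the set of events $\code(\rho)=\{a_0,\dots,a_m\}$ defined as follows. The event $a_0$ carries the start edge into $v_1$ and has position $0^-$. For $1\leq i\leq m$, the event $a_i$ carries $e_i$, where $e_m$ is the stop edge out of $v_m$. Its position is $s_i^+$ if $s_i\in I_i$, and $s_i^-$ otherwise.

\begin{example}
The code of the execution
\[
(v_1,[0,1))\xrightarrow{e_1}(v_2,[1,1])\xrightarrow{e_2}(v_3,(1,2.5])
\]
has four events, at $0^-$, $1^-$, $1^+$ and $2.5^+$. Each of the three intervals is the set of instants between two successive events.
\end{example}

Since $\Lambda$ is finite, any statement about the labels of finitely many marks is a condition. Comparisons of times are conditions too, and hence so are $a\prec b$ and $a=b$. So is $\tau(a)=0$, which says that no mark has a smaller time. Define
\[
\Last(R,a,c):= a\in R\wedge a\prec c\wedge\neg\exists b\,(b\in R\wedge a\prec b\prec c).
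\]
Define $\Last_x(R,a,c)$ in the same way, with $a$ and $b$ both required to be events that reset the clock $x$. For $v\in V$ and a constraint $\psi$ on $x$, let
\begin{align*}
\At_v(R,t):={}&\exists a\,(\Last(R,a,t)\wedge a\text{ has target }v),\\
\Sat_\psi(R,c):={}&\exists a\,(\Last_x(R,a,c)\wedge\psi[\tau(c)-\tau(a)]),\\
\Br(R,R',t):={}&\textstyle\big(\bigvee_{v\in V}\At_v(R,t)\big)\wedge{}\\
&\forall a\,(a\prec t\to(a\in R\leftrightarrow a\in R')).
\end{align*}
Here $\psi[\tau(c)-\tau(a)]$ is $\psi$ with this difference substituted for $x$. It is a Boolean combination of atoms $\tau(c)-\tau(a)\in I$. Finally, let $\Exec(R,z)$ be the conjunction of the following conditions.
\begin{itemize}
\item[E1.] All members of $R$ are events, and any two distinct members are comparable under $\prec$.
\item[E2.] $R$ has a least member, with source $\vin$ and position $0^-$. It has a greatest member $a$, with target $\vout$ and $a\prec z$.
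\item[E3.] If $b\in R$ and $\Last(R,a,b)$, then the target of $a$ is the source of $b$.
\item[E4.] $\At_v(R,t)$ implies $\Sat_{\beta(v,x)}(R,t)$, for every instant $t$, every $v\in V$ and every $x\in X$.
\item[E5.] $\Sat_\psi(R,b)$ holds for every $b\in R$ and every $\psi$ in the guard of $b$.
\end{itemize}
The quantifiers over states, clocks and constraints are finite conjunctions, so $\Exec(R,z)$ is a condition computable from $\ta$.

\begin{lemma}
\label{lem:code}
A finite set $R$ of marks satisfies $\Exec(R,N)$ iff $R=\code(\rho)$ for some $\rho\in\execs$. Moreover, if $\rho,\rho'\in\execs$ have codes $R,R'$ and $t$ is an instant, then
\begin{enumerate}
\item[(a)] $\At_v(R,t)$ holds iff $t\in|\rho|$ and $\rho(t)=v$;
\item[(b)] $\Br(R,R',t)$ holds iff $\rho'$ branches from $\rho$ at $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a sequence $\rho$ a \emph{candidate} if it meets the requirements Path and Intervals. The definition of $\code$ applies to candidates. We first show that their codes are exactly the sets satisfying E1--E3 with $z=N$.

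In the code of a candidate, the signs of $a_{i-1}$ and $a_i$ record which endpoints belong to $I_i$, so that
\begin{equation}
\label{eq:between}
I_i=\{t\mid a_{i-1}\prec t\prec a_i\}\qquad(1\leq i\leq m).
\end{equation}
The $I_i$ are nonempty, so $a_0\prec\dots\prec a_m$. The inclusion $I_m\subseteq[0,N)$ means $s_m<N$ if $s_m\in I_m$, and $s_m\leq N$ otherwise. In both cases it is equivalent to $a_m\prec N$. Together with Path, this gives E1--E3.

Conversely, let $R$ satisfy E1--E3, and list it as $a_0\prec\dots\prec a_m$. Its edges form a path from $\vin$ to $\vout$. No edge enters $\vin$, leaves $\vout$ or joins the two directly. So the path consists of a start edge, $m-1\geq0$ edges of $E$, and a stop edge. Define $I_i$ by~\eqref{eq:between}. It is nonempty, because an instant lies between any two distinct positions of events, and its endpoints are $\tau(a_{i-1})$ and $\tau(a_i)$. It contains its left endpoint iff $a_{i-1}$ has sign $-$, and its right endpoint iff $a_i$ has sign $+$. With E2, this yields a candidate whose code is $R$.

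Now let $R$ be the code of a candidate $\rho$. By~\eqref{eq:between}, the last event before an instant $t$ is $a_{i-1}$ if $t\in I_i$, and $a_m$ if $t\notin|\rho|$. These events have targets $v_i$ and $\vout$. This proves (a), for all candidates.

Next, fix a clock $x$ and an index $i\geq1$. Let $j<i$ be greatest such that $a_j$ resets $x$; it exists because $a_0$ resets every clock. Induction on $i$ gives $\mu_i(x)=s_{i-1}-s_j$. The value tested by States at $t\in I_i$ is therefore $t-\tau(a_j)$, and the value tested by Guards at $e_i$ is $\tau(a_i)-\tau(a_j)$. For $c=t$ and for $c=a_i$, the event $a_j$ is the unique $a$ with $\Last_x(R,a,c)$. So E4 is equivalent to States. Since start and stop edges have empty guards, E5 is equivalent to Guards. This proves the first assertion.

For (b), both sides are false if $t\notin|\rho|$, by (a). So let $t\in I_i$. The events of $R$ before $t$ are $a_0,\dots,a_{i-1}$. They record exactly the states $v_1,\dots,v_i$, the edges between them, the intervals $I_1,\dots,I_{i-1}$, and the left end of $I_i$. Given $t$, this is the same information as $\rho|_t$. Hence equal prefixes give equal sets of events before $t$. Conversely, if $R'$ has these same events before $t$, then $t\in|\rho'|$ by (a), and so $\rho'|_t=\rho|_t$.
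\end{proof}

\subsection{Decidability}
\label{sec:decide}

It remains to transcribe Section~\ref{sec:semantics}. We use a set variable $R_\pi$ for each path variable $\pi$, and a variable $z$ for the time bound. The ranges of the temporal operators and of the path quantifiers are described by
\begin{align*}
D_I(t,t')&:= t\prec t'\prec z\wedge\tau(t')-\tau(t)\in I,\\
A_\epsilon(R,t)&:=\Exec(R,z)\wedge\tau(t)=0,\\
A_\pi(R,t)&:=\Exec(R,z)\wedge\Br(R_\pi,R,t).
\end{align*}
For each $\varphi$ and $\dagger$ we define a condition $\tr{\varphi}_\dagger(t)$. The translation commutes with $\vee$ and $\wedge$. In the other cases, with $t'$ and $t''$ fresh,
\begin{align*}
\tr{p_\pi}_\dagger(t)&:=\textstyle\bigvee_{v\in V,\ p\in\alpha(v)}\At_v(R_\pi,t),\\
\tr{\neg p_\pi}_\dagger(t)&:=\textstyle\bigvee_{v\in V,\ p\notin\alpha(v)}\At_v(R_\pi,t),\\
\tr{F_I\varphi}_\dagger(t)&:=\exists t'\,(D_I(t,t')\wedge\tr{\varphi}_\dagger(t')),\\
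\tr{G_I\varphi}_\dagger(t)&:=\forall t'\,(D_I(t,t')\to\tr{\varphi}_\dagger(t')),\\
\tr{\varphi_1U_I\varphi_2}_\dagger(t)&:=\exists t'\,\big(D_I(t,t')\wedge\tr{\varphi_2}_\dagger(t')\wedge{}\\
&\qquad\forall t''\,(t\prec t''\prec t'\to\tr{\varphi_1}_\dagger(t''))\big),\\
\tr{\exists\pi\,\varphi}_\dagger(t)&:=\exists R_\pi\,(A_\dagger(R_\pi,t)\wedge\tr{\varphi}_\pi(t)),\\
\tr{\forall\pi\,\varphi}_\dagger(t)&:=\forall R_\pi\,(A_\dagger(R_\pi,t)\to\tr{\varphi}_\pi(t)).
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=N$ and $t<N$, and let $R_\pi=\code(\Pi(\pi))$ for each $\pi$ in the domain of $\Pi$. By induction on $\varphi$, the triple $\Pi,t,\dagger$ satisfies $\varphi$ iff $\tr{\varphi}_\dagger(t)$ holds. For literals this is Lemma~\ref{lem:code}(a). The Boolean and temporal cases repeat the semantics literally. For the path quantifiers, Lemma~\ref{lem:code} shows that the sets $R$ with $A_\dagger(R,t)$ are exactly the codes of the available executions.

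Hence $\{\},0,\epsilon$ satisfies a sentence $\varphi$ iff the condition
\[
\exists t\,(\tau(t)=0\wedge\tr{\varphi}_\epsilon(t)),
\]
which has no free variable other than $z$, holds at $z=N$. Construct its automaton by Lemma~\ref{lem:regular}, with $W=\{z\}$. The word of the valuation $z=N$ is
\[
\{\triangleright,(z,N,\circ)\}\qquad\text{or}\qquad\{\triangleright\}\,\{(z,\lfloor N\rfloor,\circ)\},
\]
according to whether or not $N$ is an integer. Running the automaton on this word decides the problem.
\end{proof}

\begin{remark}
\label{rem:rational}
Suppose that the constants in $\ta$ and $\varphi$ are rational, with common denominator $d$. Multiplying all times, all constants and $N$ by $d$ preserves executions and satisfaction, and makes the constants integers. The algorithm then needs $\lfloor dN\rfloor$ and whether $dN$ is an integer, both of which are computable when $N$ is rational. The same applies to Theorem~\ref{thm:point} below.
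\end{remark}

\section{Point-based Semantics}
\label{sec:point}

\subsection{Timed Automata and \hcmtl}

In the second semantics of~\cite{DZCV24}, a system is observed only when it takes a transition. An automaton has one initial state $q_0$, a set of final states, and a finite set $\Delta$ of edges. Each edge carries a \emph{letter} $\sigma\subseteq P$ in addition to its source, target, guard and resets. States carry neither propositions nor constraints.

An accepting execution bounded by $N$ is a sequence $(e_1,t_1)\cdots(e_m,t_m)$ with $0\leq t_1<\dots<t_m<N$ whose edges form a path from $q_0$ to a final state. (The times are distinct so that the letter at a given time is well defined.) Clocks start at $0$ at time $t_0=0$, and the guard of $e_i$ must hold at time $t_i$, before the resets of $e_i$ are applied. The semantics of formulas changes in three places.
\begin{enumerate}
\item The literal $p_\pi$ (resp.\ $\neg p_\pi$) holds at $t$ iff $\Pi(\pi)$ takes an edge at time $t$ whose letter contains (resp.\ omits) $p$.
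\item The times $t'$ and $t''$ in the temporal clauses range only over times at which some execution in $\Pi$ takes an edge.
\item An execution branches from $(e_1,t_1)\cdots(e_m,t_m)$ at $t$ iff $t\leq t_m$ and the two contain the same pairs $(e,s)$ with $s\leq t$.
\end{enumerate}

\subsection{Decidability}

\begin{theorem}[Deka et al.~\cite{DZCV24}]
\label{thm:point}
In the point-based semantics, bounded time verification of timed automata against {\hcmtl} sentences is decidable.
\end{theorem}

\begin{proof}
Let $e_0$ be a start edge from $\vin$ to $q_0$ that has an empty guard and resets all clocks. Take $\Lambda=\{\circ,(-,e_0)\}\cup(\{+\}\times\Delta)$. The code of an execution has $e_0$ at $0^-$ and $e_i$ at $t_i^+$. Let $\Exec$ consist of E1, E2, E3 and E5, where E2 now requires the target of the greatest member to be final instead of $\vout$.

No edge enters $\vin$. So E1--E3 say that $e_0$ at $0^-$ is followed by a path in $\Delta$ from $q_0$ to a final state, taken at strictly increasing times below $N$. The value of $x$ tested at $e_i$ is $t_i-t_j$, where $j<i$ is greatest such that $e_j$ resets $x$. So E5 says that the guards hold. Thus $\Exec(R,N)$ again defines the codes of the accepting executions bounded by $N$.

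We now make the three changes in the translation.
\begin{enumerate}
\item A literal on $\pi$ says that some $a\in R_\pi$ has sign $+$, time $\tau(t)$, and a letter that contains (resp.\ omits) $p$.
\item The quantifiers over $t'$ and $t''$ are restricted to instants whose time is that of an event with sign $+$ in some $R_\pi$, where $\pi$ ranges over the path variables in scope.
\item $\Br(R,R',t)$ says that $\tau(t)\leq\tau(a)$ for some $a\in R$, and that $R$ and $R'$ contain the same marks of time at most $\tau(t)$.
\end{enumerate}
Each of these is a condition, and on codes it restates the corresponding semantic clause. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{DZCV24}, which contains the only earlier proof of Theorems~\ref{thm:main} and~\ref{thm:point} that we know. We keep its plan of describing first the executions and then the semantics by logical formulas, and Section~\ref{sec:decide} follows its clause by clause translation. Our signs correspond to its two kinds of transitions, $T^-$ and $T^+$. It also recovers a clock value from the time of the last reset, an idea already present in Wilke's logical description of timed automata~\cite{Wil94}. We differ in making the signs part of the order and in storing nothing but events. This removes the predicates for states and resets, the formulas that relate them to transitions on left and right neighborhoods of a point, and the case distinctions for clock values. Above all, it leaves only finite sets to quantify over. We do not revisit the undecidability results of~\cite{DZCV24} for unbounded time.

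Stacking the unit intervals of a bounded time domain is the idea by which Ouaknine, Rabinovich and Worrell~\cite{ORW09} eliminate $+1$ from $\mso$. Ho, Ouaknine and Worrell~\cite{HOW19} apply it to timed words. Ho, Zhou and Jones~\cite{HZJ21} use it to decide bounded time verification of linear time hyperproperties in the point-based semantics. They align asynchronous traces by inserting silent events, a device related to the erasing in Lemma~\ref{lem:insert}. Abstracting reals to their integer parts and the order of their fractional parts goes back to the regions of Alur and Dill~\cite{AD94}. Ouaknine and Worrell~\cite{OW04} write this information as a word, in order to handle unboundedly many clock values.

The induction in Lemma~\ref{lem:regular} is the classical passage from monadic logic to automata due to B\"uchi~\cite{Buc60}, Elgot~\cite{Elg61} and Trakhtenbrot~\cite{Tra61}. Our conditions form a weak monadic logic, and their decidability is not new. It follows from~\cite{ORW09}, and weak monadic theories of linear order were already treated by L\"auchli~\cite{Lau68}. Describing finite unions of closed intervals by their endpoints in such a logic also appears in work of Linkhorn~\cite{Lin22}. Our point is that the weak logic suffices for all of {\hcmtl}, and that Lemma~\ref{lem:insert} is all one needs to handle its quantifiers.

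\section{Conclusions and Future Work}
\label{sec:concl}

Bounded time verification of {\hcmtl} can be decided, in both semantics, by finite automata on finite words. The two features of the time domain have separate roles in the proof. Boundedness makes the alphabet finite, and density makes existential quantification a homomorphic image.

\myparagraph{Complexity}
The quantifier depth of our translation is linear in the nesting depth of $\varphi$, and is bounded independently of $\ta$ and $N$. Each level of quantifiers may cost one subset construction. As in~\cite{DZCV24}, the resulting bound on the running time is therefore non-elementary. We have not addressed the question, raised there, of the exact complexity for a fixed number of quantifier alternations.

\end{document}
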